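# On the Region of Convergence of Deep Q-Networks with ε-Greedy Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2023) state that a Deep Q-Network (DQN) with $\varepsilon$-greedy exploration converges from any initialization within distance of order $\rho$ of the optimal weights. Here $\rho$ is the least eigenvalue of the feature covariance under the optimal policy. We determine how large such a region can be. Suppose that episodes have mean length $\tau\ge1/(1-\gamma)$, and that weights at distance $e$ from the optimum disturb at most a fraction $e^\alpha$ of the states. We show that the critical radius is $(\rho/\tau)^{1/\alpha}$. Within a constant multiple of it, DQN with one gradient step per target update needs polynomially many samples. A polylogarithmic factor further out, every algorithm needs superpolynomially many, provided the horizon and $1/\rho$ are at least polylogarithmic. For linear DQN with an exactly solved inner loop and $\gamma\ge0.99$, the radius is smaller: it is $\Theta\big(\sqrt\rho\,((1-\gamma)\rho/\tau)^{1/\alpha}\big)$ under the best exploration schedule. Both radii are attained without exploration.

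## 1 Introduction

DQN [1] fits a network to labels computed from an older copy of itself, the target network. It collects its data with the $\varepsilon$-greedy policy of its current estimate. An error in the weights therefore changes both the labels and the distribution under which they are fitted. This feedback can prevent convergence even when the network represents the optimal Q-function exactly [2, 3].

Zhang et al. [4] study the algorithm from a warm start. Their Theorem 1 asserts geometric convergence from distance of order $\rho\|W^\star\|/K$, for a network of width $K$. Their Corollary 2 asserts a polynomial sample complexity. Their Corollary 3 adds a Hölder condition on the fraction of wrong greedy actions. They also argue that more exploration widens the region of convergence. We ask how far that region can be enlarged, by a better analysis, a better schedule, or a different algorithm.

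**Table 1.** Radii of convergence. Constants depending on $\alpha$ are omitted.

| Work | Algorithm | Radius | Beyond the radius |
|---|---|---|---|
| Zhang et al. [4] | DQN | $\rho\lVert W^\star\rVert/K$, as stated | not studied |
| Theorems 1 and 2 | DQN, one inner step | $(\rho/\tau)^{1/\alpha}$ | hard for every algorithm, up to polylogarithmic factors |
| Theorem 3 | DQN, exact inner loop | $\sqrt\rho\,((1-\gamma)\rho/\tau)^{1/\alpha}$ | divergence under every schedule |

**Contributions.**

**1. The critical radius of a warm start.** We match a convergence theorem with a lower bound for all algorithms. Moving out by a factor polynomial in $n$ raises the cost of halving the error to $2^{\Omega(n)}$ samples, with only $n$ actions.

**2. The exact cost of fitting the target network fully.** We determine the radius of this version of DQN up to a constant, jointly in $\rho$, $\gamma$ and $\tau$. The divergent example has nine states and three weights.

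**3. The limits of exploration.** The negative results allow any exploration, and the positive results allow none. They also show that the guarantee of [4] needs a dependence on the episode length or mixing time.

## 2 Related Works

**Convergence of Q-learning with function approximation.** On-policy temporal-difference learning converges with linear features [5, 6]. Extensions to control have assumed a special behavior policy or a policy that is Lipschitz in the weights [7, 8]. For $\varepsilon$-greedy policies, Gopalan and Thoppe [2] and Mehta and Meyn [3] exhibit unwanted attractors under realizability. Under a fixed off-policy distribution, fitted iteration can diverge while small temporal-difference steps converge [9, 10]. We know of no earlier matching bounds on the size of the basin of $W^\star$. The Hölder condition is related to Farahmand's action-gap condition [11].

**Lower bounds under realizability.** Linear realizability of $Q^\star$ alone does not permit efficient learning [12]. Wang, Wang and Kakade [13] prove this with a constant action gap and exponentially many actions. Weisz, Szepesvári and György [14] prove it with few actions and no gap guarantee. Our hard instances have few actions, an inverse-polynomial gap, coverage by the optimal policy and a warm start, all at once. Section 4.4 lists the ideas we borrow.

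## 3 Problem Formulation: Notation, Networks, and Algorithms

**The decision process.** We consider finite Markov decision processes (MDPs) with kernel $P$, reward $r(s,a)$ and discount $\gamma\in(0,1)$. Action sets may depend on the state. The optimal Q-function is $Q^\star$, and $\pi^\star$ is a deterministic optimal policy. A stationary policy $\pi$ has stationary state distribution $\nu_\pi$ and state-action distribution $\mu_\pi$. For $\pi^\star$ we write $\nu^\star$ and $\mu^\star$.

**The network.** Features $x(s,a)\in\mathbb R^d$ satisfy $\|x\|\le1$. The network is either linear or has one hidden ReLU layer:
$$Q(W;s,a)=W^\top x(s,a)\qquad\text{or}\qquad Q(W;s,a)=\frac1K\sum_{k=1}^K\max\{0,w_k^\top x(s,a)\}.$$
A neuron is *active* if $w_k^\top x>0$, and inactive neurons contribute zero gradient. Norms are Euclidean. In both models $Q(0;s,a)=0$, $Q$ is 1-Lipschitz in $W$, and $\|\nabla_WQ\|\le1$. We put $V(W;s)=\max_aQ(W;s,a)$.

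The second model is that of [4] with $L=1$ hidden layer. For $L\ge2$, the quantity $\rho$ in their Definition 2 is zero, because rescaling two adjacent layers by reciprocal factors leaves $Q$ unchanged.

### 3.1 The Two Extremes of the DQN Algorithm

In outer loop $t$, the policy $\pi_t$ plays a uniform action with probability $\varepsilon_t$, and otherwise an action greedy for $W_t$. As in [4, Assumption 2], transitions are drawn independently with $(s,a)\sim\mu_{\pi_t}$. They are labelled $y=r(s,a)+\gamma V(W_t;s')$. An inner loop of gradient steps on the squared loss produces $W_{t+1}$.

**One-step DQN** takes one step on $N$ fresh samples, so it is mini-batch Q-learning:
$$W_{t+1}=W_t-\frac1{2N}\sum_{i=1}^N\big(Q(W_t;s_i,a_i)-y_i\big)\nabla_WQ(W_t;s_i,a_i).\tag{1}$$

**Exact DQN** uses the linear network with unlimited samples and inner steps:
$$W_{t+1}=\arg\min_W\ \mathbb E_{\mu_{\pi_t}}\big(Q(W;s,a)-y\big)^2.\tag{2}$$

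## 4 Theoretical Results

### 4.1 Takeaways of the Results

**Table 2.** Main notation.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $e_t$ | $\lVert W_t-W^\star\rVert$ | $\rho$ | coverage under $\pi^\star$ |
| $\tau$ | mean episode length | $C(W)$ | mass of disturbed states |
| $\alpha$ | Hölder exponent | $B$ | bound on $\lVert W^\star\rVert$ |

**(T1) A warm start is useful while it preserves coverage.** One wrong action can redirect the rest of an episode. An error $e$ can thus move a fraction $\tau e^\alpha$ of the data. Learning is easy when this fraction is well below $\rho$, and can be intractable soon after it exceeds $\rho$.

**(T2) Fitting the target network fully shrinks the region.** An exact fit can turn a small error in a well-covered direction into a large error in a poorly covered one, which costs $\sqrt\rho$. Changes of the data distribution between fits can then outweigh the discount, which costs $(1-\gamma)^{1/\alpha}$.

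**(T3) Exploration does not improve either order.** The choice $\varepsilon_t=0$ attains both worst-case radii.

### 4.2 Assumptions

**Assumption 1 (Realizability and coverage).** $Q^\star=Q(W^\star)$ with $\|W^\star\|\le B$, where $B\ge1$. With $\psi(s,a)=\nabla_WQ(W^\star;s,a)$,
$$\Sigma^\star:=\mathbb E_{\mu^\star}[\psi\psi^\top]\succeq\rho I,\qquad\rho>0.$$

**Assumption 2 (Restarts).** There are a state $o$, a kernel $\tilde P$ and a number $\tau\ge1/(1-\gamma)$ such that
$$P(\cdot\mid s,a)=\tfrac1\tau\,\delta_o+\big(1-\tfrac1\tau\big)\tilde P(\cdot\mid s,a).$$

Such a decomposition for one $\tau$ gives one for every larger $\tau$. The positive results therefore cover shorter episodes by taking $\tau=1/(1-\gamma)$.

**Definition 1.** Weights $W$ *disturb* a state $s$ if some action other than $\pi^\star(s)$ is greedy for $W$. For a ReLU network, $W$ also disturbs $s$ if, at some pair $(s,a)$, the active neurons under $W$ and $W^\star$ differ. Let $C(W)$ be the supremum, over stationary $\pi$, of the $\nu_\pi$-mass of the disturbed states.

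**Assumption 3 (Hölder condition).** For some $\alpha>0$ and all $W$, $C(W)\le\|W-W^\star\|^\alpha$.

A leading constant can be removed by rescaling rewards and weights. Assumption 3 implies the condition $C_t=O(e_t^\alpha)$ of [4, Corollary 3], so our hard instances satisfy that condition. The positive results use the bound only under the current behavior policy.

### 4.3 Major Results

We begin with the radius within which learning is efficient.

**Theorem 1 (Convergence of one-step DQN).** Suppose Assumptions 1–3 hold. Let $R_1=(\rho/(64\tau))^{1/\alpha}$, and suppose $e_0\le R_1$ and $0\le\varepsilon_t\le\rho/(64\tau)$. Given $\delta\in(0,R_1]$ and $p_0\in(0,1)$, take
$$T=\Big\lceil\frac{8\log(2/\delta)}{(1-\gamma)\rho}\Big\rceil,\qquad N\ge\bigg(\frac{48B\big(1+\sqrt{2\log(T/p_0)}\big)}{(1-\gamma)\rho\,\delta}\bigg)^2.$$
With probability at least $1-p_0$, the iterates (1) satisfy
$$e_t\le\Big(1-\frac{(1-\gamma)\rho}8\Big)^te_0+\frac\delta2\qquad\text{for all }t\le T.$$
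In particular, $e_T\le\delta$.

For the converse, a *learner* is any adaptive, randomized procedure that knows the features, the initial weights and the family of possible MDPs. In one *query* it either runs a whole episode from $o$, choosing actions freely, or draws a transition from $\mu_\pi$ for a stationary policy $\pi$ of its choice.

**Theorem 2 (Exponential barrier).** Let $n\ge10$ be an integer and let $\alpha>0$. Suppose $16n^3\le1/(1-\gamma)\le\tau$, $\ 0<\rho\le1/(8n^3)$, and
$$18n^5\Big(\frac{64n^6\rho}{\tau}\Big)^{1/\alpha}\le R\le1.\tag{3}$$
There are $2^n$ MDPs with common states, actions, features and initial weights $W_0$ such that:

1. There are at most $n$ actions per state, and $d=(n+1)^3+1$.
2. Each MDP has $\|W_0-W^\star\|=R$ and satisfies Assumptions 1–3 with $B=5$, both for the linear network and for a single ReLU.
3. For every learner making at most $2^n/(36n^2)$ queries, there is one of these MDPs on which its output satisfies $\|\hat W-W^\star\|\le R/2$ with probability at most $1/3$.

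Taking $\delta=R_1/2$ in Theorem 1 and equality on the left of (3) gives the following.

**Corollary 1 (Critical radius).** Fix $\alpha$ and $B=5$. Let $\tau/\rho$ be sufficiently large, put $n=\lceil\log^2(\tau/\rho)\rceil$, and suppose that $1/\rho$ and $1/(1-\gamma)$ are at least $16n^3$. An error bound of $(\rho/(64\tau))^{1/\alpha}$ can be halved with $\mathrm{poly}(\tau/\rho)$ samples. Halving an error bound of $\mathrm{polylog}(\tau/\rho)\cdot(\rho/\tau)^{1/\alpha}$ can require $(\tau/\rho)^{\Omega(\log(\tau/\rho))}$ samples.

**Remark 1 (A radius of order $\rho$ is not enough).** Take $\alpha=1$, $\rho=1/(8n^3)$, $1/(1-\gamma)=16n^3$ and $\tau=1152n^{12}$. Then $R=\rho/n$ satisfies (3), and all parameters are polynomial in $n$. So the sample complexity in [4, Corollary 2] cannot hold under the stated assumptions for any schedule computable without knowing $W^\star$. This includes the schedule in their Section 6. Their appendix uses further properties of the input distribution, such as rotation invariance, which their statements omit and our instances lack.

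We next consider an inner loop that is run to completion.

**Theorem 3 (Radius of exact DQN).**

(a) Suppose Assumptions 1–3 hold, $0\le\varepsilon_t\le(1-\gamma)\rho/(4\tau)$, and
$$e_0\le\sqrt\rho\,\Big(\frac{(1-\gamma)\rho}{4\tau}\Big)^{1/\alpha}.$$
Then the iterates (2) satisfy $e_t\le\rho^{-1/2}\big(\frac{1+\gamma}2\big)^te_0$ for all $t$.

(b) Let $\gamma\ge0.99$, $\tau\ge1/(1-\gamma)$, $0<\rho\le1/5$ and $\alpha>0$. There is an MDP with nine states, at most three actions per state and $d=3$ that satisfies Assumptions 1–3 with $B=5$, and an initialization with
$$0<e_0\le5\sqrt\rho\,\Big(\frac{98(1-\gamma)\rho}{\tau}\Big)^{1/\alpha},$$
such that for **every** sequence $\varepsilon_t\in[0,1]$ the iterates (2) satisfy
$$e_{3k}\ge\Big(1+\frac{1-\gamma}2\Big)^ke_0\qquad\text{for all }k.$$

**Remark 2 (Schedules that know the error).** Part (b) covers schedules chosen with knowledge of $W^\star$, including the rule in [4] that sets $\varepsilon_t$ from $e_t$. For $\alpha=1$ the radius is $\Theta((1-\gamma)\rho^{3/2}/\tau)$. Even with $\gamma$ and $\tau$ fixed, it is of order $\rho^{3/2}$ and not $\rho$.

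### 4.4 Roadmap of the Proofs, Comparison with Existing Works, and Limitations

Theorems 1 and 3(a) combine a standard perturbation bound for stationary distributions (compare [15]) with the on-policy inequalities of [5, 6]. The main work is in the two constructions that match them.

Theorem 2 hides a guessing game in a rarely visited part of the MDP. Rounds of guesses on a hypercube, forced bit flips and low-degree value functions come from [14]; see also [16]. Preserving the action gap by random termination comes from [13]. We use a cubic potential under which the bits are written in a fixed order and the optimal action is unique, as Assumption 3 requires. Winning the game leads to states that cover every direction. The game is short and those states are occupied for about $\tau$ steps, which produces the ratio $\rho/\tau$.

In Theorem 3(b), the error rotates through three coordinates with little loss. Once per rotation it flips one greedy action. The resulting data amplify the error through the doubling transition of Tsitsiklis and Van Roy [17]. The action flips back before the same data can damp the error.

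Corollary 1 leaves a polylogarithmic gap and needs a growing horizon. Theorem 3 concerns exact fits, and we do not determine the radius for inner loops of intermediate length. Sharpness is proved only for $\tau\ge1/(1-\gamma)$. All bounds are worst-case, so exploration may still help on a particular MDP.

## 5 Conclusions and Discussions

Under realizability, coverage and a Hölder condition, a warm start guarantees efficient learning up to distance about $(\rho/\tau)^{1/\alpha}$. Mini-batch Q-learning already reaches this radius, while DQN with an exact inner loop loses a factor of order $\sqrt\rho\,(1-\gamma)^{1/\alpha}$. It remains open how the radius varies between these two extremes, and whether replaying data from earlier policies recovers the loss.

# Appendix

## A Notation and Preliminary Lemmas

Write
$$h=1-\gamma,\qquad\chi=1-1/\tau,\qquad\bar\gamma=\gamma\chi\ge1-2h.$$
Standard basis vectors are $\mathbf 1_j$. Given $W$, put $\Delta=W-W^\star$ and $\zeta(s)=V(W;s)-V(W^\star;s)$. Then $|\zeta|\le\|\Delta\|$. At an undisturbed state $s$, for every action $a$,
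$$Q(W;s,a)-Q^\star(s,a)=\psi(s,a)^\top\Delta,\qquad\nabla_WQ(W;s,a)=\psi(s,a),\qquad\zeta(s)=\psi(s,\pi^\star(s))^\top\Delta.\tag{4}$$
By Assumption 2, each stationary policy has the unique stationary distribution
$$\nu_\pi=\tau^{-1}\sum_{k\ge0}\chi^k\,\delta_o\tilde P_\pi^k.\tag{5}$$

**Lemma 1.** If $\mu_\pi\{a\ne\pi^\star(s)\}\le\xi$, then $\mathrm{TV}(\nu_\pi,\nu^\star)\le(\tau-1)\xi$ and
$$\mathbb E_{\mu_\pi}[\psi\psi^\top]\succeq(1-\tau\xi/\rho)\,\Sigma^\star.$$

*Proof.* Since $\nu_\pi=\mu_\pi P$, Assumption 2 gives $\mathrm{TV}(\nu_\pi,\nu^\star)\le\chi\,\mathrm{TV}(\mu_\pi,\mu^\star)$. Replacing $a$ by $\pi^\star(s)$ gives $\mathrm{TV}(\mu_\pi,\mu^\star)\le\xi+\mathrm{TV}(\nu_\pi,\nu^\star)$. Hence $\mathrm{TV}(\mu_\pi,\mu^\star)\le\tau\xi$, and the first claim follows.

For any vector $v$, the function $(\psi^\top v)^2$ takes values in $[0,\|v\|^2]$. Its expectations under $\mu_\pi$ and $\mu^\star$ therefore differ by at most $\tau\xi\|v\|^2\le(\tau\xi/\rho)\,v^\top\Sigma^\star v$. ∎

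**Lemma 2.** Given a kernel $P$ and a function $Q$, define $r(s,a)=Q(s,a)-\gamma\,\mathbb E[\max_{a'}Q(s',a')\mid s,a]$. The resulting MDP has $Q^\star=Q$.

*Proof.* $Q$ solves the Bellman optimality equation, whose solution is unique. ∎

## B Proofs of Theorem 1 and Theorem 3(a)

### B.1 Proof of Theorem 1

Fix $W$ with $\|\Delta\|\le R_1$, and let $\pi$ be its $\varepsilon$-greedy policy. Both $C(W)$ and $\varepsilon$ are at most $\xi_0:=\rho/(64\tau)\le h\rho/64$.

Draw $(s,a)\sim\mu_\pi$, $s'\sim P(\cdot\mid s,a)$ and $a'\sim\pi(\cdot\mid s')$. Put $f=\psi(s,a)^\top\Delta$ and $f'=\psi(s',a')^\top\Delta$. By the Bellman equation, the mean of a summand in (1) is
$$g=\mathbb E\big[\big(Q(W;s,a)-Q^\star(s,a)-\gamma\zeta(s')\big)\nabla_WQ(W;s,a)\big].$$
We compare it with $g_0=\mathbb E[(f-\gamma f')\psi(s,a)]$.

**The on-policy term.** Stationarity gives $\mathbb Ef'^2=\mathbb Ef^2$. By Cauchy–Schwarz and Lemma 1 with $\xi=2\xi_0$,
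$$\langle\Delta,g_0\rangle=\mathbb Ef^2-\gamma\,\mathbb Eff'\ge h\,\mathbb Ef^2\ge\tfrac{31}{32}h\rho\|\Delta\|^2.$$
Also $\|g_0\|^2\le\mathbb E(f-\gamma f')^2\le2\langle\Delta,g_0\rangle$. Thus $\|\Delta-g_0/2\|^2\le\|\Delta\|^2-\frac12\langle\Delta,g_0\rangle$, and so
$$\|\Delta-g_0/2\|\le\big(1-\tfrac{31}{128}h\rho\big)\|\Delta\|.$$

**The disturbed states.** By (4), the integrands of $g$ and $g_0$ agree unless $s$ is disturbed, $s'$ is disturbed, or $a'$ is exploratory. This has probability at most $3\xi_0$. Each integrand has norm at most $2\|\Delta\|$. Hence
$$\tfrac12\|g-g_0\|\le6\xi_0\|\Delta\|\le\tfrac{12}{128}h\rho\|\Delta\|,\qquad\text{so}\qquad\|\Delta-g/2\|\le(1-h\rho/8)\|\Delta\|.$$

**The sampling error.** We have $\|W\|\le2B$, and the Bellman equation gives $|r|\le2B$. Each summand in (1) therefore has norm at most $6B$. The expected distance from their average to $g$ is at most $6B/\sqrt N$. By McDiarmid's inequality, with probability at least $1-p_0/T$ this distance is at most
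$$6B\big(1+\sqrt{2\log(T/p_0)}\big)/\sqrt N\le h\rho\delta/8.$$

So, conditionally on any past with $e_t\le R_1$, with that probability
$$e_{t+1}\le(1-h\rho/8)e_t+h\rho\delta/16\le R_1.$$
A union bound and summation of the geometric series finish the proof. ∎

### B.2 Proof of Theorem 3(a)

Here $\psi=x$. Write $\|v\|_\star^2=v^\top\Sigma^\star v$, so that $\sqrt\rho\,\|v\|\le\|v\|_\star\le\|v\|$. Suppose $\|\Delta\|^\alpha\le h\rho/(4\tau)$, and let $\pi$ be the behavior policy. Lemma 1 applies with $\xi=h\rho/(2\tau)$. It shows that $\Sigma_\pi=\mathbb E_{\mu_\pi}[xx^\top]\succeq(1-h/2)\Sigma^\star$.

The next error under (2) is
$$\Delta^+=\gamma\,\Sigma_\pi^{-1}\,\mathbb E\big[x(s,a)\,\zeta(s')\big].\tag{6}$$
Thus $x^\top\Delta^+$ is an orthogonal projection of $\gamma\zeta(s')$ in $L^2$. Since $s'\sim\nu_\pi$,
$$(1-h/2)\|\Delta^+\|_\star^2\le\gamma^2\,\mathbb E_{\nu_\pi}\zeta^2.$$
By (4) and Lemma 1,
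$$\mathbb E_{\nu_\pi}\zeta^2\le\mathbb E_{\nu_\pi}\big(x(s,\pi^\star(s))^\top\Delta\big)^2+\xi\|\Delta\|^2\le\|\Delta\|_\star^2+\tau\xi\|\Delta\|^2\le(1+h/2)\|\Delta\|_\star^2.$$
Consequently
$$\|\Delta^+\|_\star\le\frac{1-h}{1-h/2}\|\Delta\|_\star\le(1-h/2)\|\Delta\|_\star.$$
Induction gives $e_t\le\rho^{-1/2}(1-h/2)^te_0$. The bound on $e_0$ then keeps $e_t^\alpha\le h\rho/(4\tau)$, as the induction requires. ∎

## C Proof of Theorem 2

### C.1 A Cubic Potential

A *word* is an element of $\{\pm1\}^n$, and $D$ denotes Hamming distance. The MDPs are indexed by a hidden word $\theta$. Put
$$c=\frac1{2n^2},\qquad m(k)=k-\frac{c\,k(k-1)}2,\qquad\lambda(k)=1-ck+\frac c2,$$
and for words $u,b$ define
$$\Phi_\theta(u,b)=-m\big(D(u,b)\big)-\lambda\big(D(u,b)\big)\,m\big(D(b,\theta)\big).$$
For integers $0\le k\le n$ we have $0\le m(k)\le k$, $\ 0<\lambda(k)\le1+c/2$, and $m(k+1)-m(k)=1-ck$.

**Lemma 3.** Flipping a bit of $b$ that agrees with $\theta$ decreases $\Phi_\theta(u,b)$ by at least $c/4$.

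*Proof.* Let $X=D(u,b)$ and $Z=D(b,\theta)$. The flip replaces $Z$ by $Z+1$. If it replaces $X$ by $X+1$, the decrease is
$$(1-cX)+\lambda(X+1)(1-cZ)-c\,m(Z)\ge1-2cn\ge c/4.$$
If it replaces $X$ by $Y=X-1\ge0$, the decrease is
$$-(1-cY)+\lambda(Y)(1-cZ)+c\,m(Z)=\frac c2+c^2YZ-\frac{c^2Z^2}2\ge\frac c4.\qquad∎$$

### C.2 The Transitions

Let $d_0=(n+1)^3$ and $p=8n^3\rho\le1$. The states are:

- the start $o$ and a sink $z$;
- *library states* $(k,\sigma)$, with $1\le k\le d_0$ and $\sigma=\pm1$;
- *game states* $(u,v,i)$, where $u$ is a word and $v$ is a string of fewer than $n$ bits. Either $v=\emptyset$ and $i=0$, or $v$ is not a prefix of $u$ and $1\le i\le|v|$.

Here $u$ is the previous guess, $v$ is the part of the next guess written so far, and $i$ counts moves in the current round. Only game states have more than one action.

We now describe $\tilde P$. The sink and the library states are absorbing. To *submit $b$ with survival probability $q$* means the following. If $b=\theta$, move to a uniform library state. Otherwise move to $(b,\emptyset,0)$ with probability $q$, and to $z$ with probability $1-q$.

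From $o$, with probability $p$, submit a uniform word with survival probability 1. Otherwise move to $z$.

An action at $(u,v,i)$ is an extension $v'$ of $v$:

- If $v=\emptyset$, the $n$ actions are $v'=(u_1,\dots,u_{j-1},-u_j)$ for $1\le j\le n$.
- Otherwise, the two actions append one bit to $v$.

If $|v'|<n$, the next state is $(u,v',i+1)$. If $v'=b$ is a full word, it is submitted with survival probability
$$q=\lambda\big(D(u,b)\big)\,\bar\gamma^{-(i+1)}.$$
The first move of a round forces $b\ne u$. Also $i+1\le n$ and $\bar\gamma^n\ge1-2hn\ge1-c/4$. Therefore
$$0<q\le\frac{1-c/2}{1-c/4}\le1-\frac1{8n^2}.\tag{7}$$
However actions are chosen, a $\tilde P$-trajectory that enters the game thus plays at most $8n^2$ rounds in expectation. Each round has at most $n$ moves.

### C.3 Features and Rewards

Let $v'\circ\theta$ be the word obtained by completing $v'$ with the remaining bits of $\theta$. At game states put
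$$F_\theta\big((u,v,i),v'\big)=\bar\gamma^{-i}\,\Phi_\theta(u,v'\circ\theta).$$
Both $D(u,v'\circ\theta)$ and $D(v'\circ\theta,\theta)$ are affine in $\theta$. So $F_\theta$ is a polynomial of degree at most 3 in $\theta$, and $|F_\theta|\le3n$ on the hypercube. By Parseval's identity, its multilinear coefficient vector has norm at most $3n$.

Every multilinear monomial of degree at most 3 is an entry of $(1,\theta)^{\otimes3}\in\mathbb R^{d_0}$. Hence there is a vector $\varphi(s,a)$, independent of $\theta$, with
$$F_\theta(s,a)=\big\langle\varphi(s,a),(1,\theta)^{\otimes3}\big\rangle,\qquad\|\varphi(s,a)\|\le3n.\tag{8}$$
Set $\varphi=0$ at $o$ and $z$, and $\varphi=3n\sigma\mathbf 1_k$ at the library state $(k,\sigma)$. Define $F_\theta$ at these states by (8).

With the unit vector $y_\theta=(1,\theta)^{\otimes3}/\sqrt{d_0}$, let
$$x=\Big(\frac12,\frac{\varphi}{6n}\Big),\qquad W^\star_\theta=(4,Ry_\theta),\qquad W_0=(4,0).$$
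Then $\|x\|\le1$, $\|W^\star_\theta\|\le5$ and $\|W_0-W^\star_\theta\|=R$. Define the rewards by Lemma 2, so that
$$Q^\star=x^\top W^\star_\theta=2+\omega F_\theta,\qquad\omega=\frac R{6n\sqrt{d_0}}.$$
Since $Q^\star\ge3/2$, a single ReLU is active at every pair whenever $\|\Delta\|\le1$, and it then agrees with the linear network.

**Lemma 4.** At each game state with $u\ne\theta$, one action exceeds all others in $F_\theta$ by at least $c/4$. Following these actions from $(u,\emptyset,0)$ writes $\theta$. Outside the library, the rewards do not depend on $\theta$.

*Proof.* Let $U(s)=\max_aF_\theta(s,a)$. If $v\ne\emptyset$, Lemma 3 shows that appending the next bit of $\theta$ is best by a margin of at least $c/4$. So $U(u,v,i)=\bar\gamma^{-i}\Phi_\theta(u,v\circ\theta)$.

If $v=\emptyset$ and $u\ne\theta$, exactly one action has $v'\circ\theta=\theta$, namely the one for which $j$ is the first disagreement of $u$ and $\theta$. By repeated use of Lemma 3, it is best by the same margin. So $U(u,\emptyset,0)=-m(D(u,\theta))$. This proves the first two claims.

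The mean of $U$ over the library is zero, and $U(o)=U(z)=0$. After $b$ is submitted with survival probability $q$, the expected value of $U$ is therefore $-q\,m(D(b,\theta))$, whether or not $b=\theta$. The reward is
$$r=2h+\omega\big(F_\theta-\bar\gamma\,\tilde PU\big).$$
The bracket equals:

- $0$ at $z$, and for game moves that do not complete a word;
- $-\bar\gamma^{-i}m(D(u,b))$ for a move that completes $b$, by the choice of $q$;
- $\bar\gamma p\,\mathbb E\,m(\mathrm{Bin}(n,1/2))$ at $o$.

None of these depends on $\theta$. ∎

### C.4 Verification of the Assumptions

**Coverage.** Under $\pi^\star$, the $\tilde P$-chain is in the library at time $n+1$ with probability $p$. By (5), the library has $\nu^\star$-mass at least $p\chi^{n+1}\ge0.99p$, spread uniformly. The mean of $xx^\top$ over the library is $\mathrm{diag}\big(\frac14,\frac1{4d_0}I\big)$. Since $d_0\le\frac43n^3$,
$$\Sigma^\star\succeq\frac{0.99p}{4d_0}I\succeq\rho I.$$

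**The Hölder condition.** There is nothing to prove if $\|\Delta\|\ge1$. Otherwise only game states can be disturbed. By (5) and (7), their mass under any policy is at most
$$\frac{p\cdot8n^2\cdot n}{\tau}=\frac{64n^6\rho}\tau\le\Big(\frac R{18n^5}\Big)^\alpha,$$
where the last step is (3). This settles the case $\|\Delta\|\ge R/(18n^5)$.

Now let $\|\Delta\|<R/(18n^5)$. Game states with $u=\theta$ are never reached. At all other game states, the action gap is at least
$$\frac{\omega c}4=\frac R{48n^3\sqrt{d_0}}\ge\frac R{18n^5},$$
using $n\ge10$. Any two feature vectors are within distance 1 of each other. So none of these states is disturbed, and $C(W)=0$.

### C.5 The Number of Queries

Consider a reference MDP in which every submitted word is rejected. Its library is unreachable, and we give it the common rewards of Lemma 4 elsewhere.

By (5), either kind of query can be generated from one $\tilde P$-trajectory started at $o$ and cut at an independent geometric time. Run the learner on the reference MDP and on MDP $\theta$ with the same randomness. The two runs coincide unless $\theta$ is submitted in one of the trajectories underlying the reference run.

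Let $\theta$ be uniform and independent of the reference run. By (7), each trajectory submits at most $1+8n^2\le9n^2$ words in expectation. With at most $2^n/(36n^2)$ queries, the two runs differ with probability at most $1/4$.

Condition on the output $\hat W$ of the reference run. If it is within $R/2$ of some $W^\star_{\theta'}$, fix such a $\theta'$. For it to be within $R/2$ of $W^\star_\theta$, we need $\|y_\theta-y_{\theta'}\|\le1$, that is,
$$\Big(\frac{1+\langle\theta,\theta'\rangle}{n+1}\Big)^3\ge\frac12.$$
This implies $\langle\theta,\theta'\rangle\ge3n/4$, which has probability at most $e^{-n/4}$ by Hoeffding's inequality.

The success probability, averaged over $\theta$, is therefore at most $\frac14+e^{-n/4}<\frac13$. Some $\theta$ does no better than the average. ∎

## D Proof of Theorem 3(b)

### D.1 The Instance

Indices $j\in\{0,1,2\}$ are taken modulo 3. The table gives the features and the kernel $\tilde P$. A dash marks a state with one action.

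| State | Action | Feature | Next state under $\tilde P$ |
|---|---|---|---|
| $o$ | – | $0$ | the gate with probability $p$, otherwise a uniform $c_j$ |
| $c_j$ | 1 | $\ell_j\mathbf 1_j$ | $c_{j-1}$ |
| $c_j$ | 2 or 3 | $\ell_j\mathbf 1_j/2$ | $c_{j-1}$ |
| gate | stay | $\mathbf 1_2/2$ | $z$ |
| gate | enter | $\mathbf 1_1/2$ | $c'_0$ |
| $c'_0$ | – | $0$ | $c'_2$ |
| $c'_2$ | – | $\mathbf 1_2/2$ | $c'_1$ |
| $c'_1$ | – | $\mathbf 1_1$ | $c'_0$ |
| $z$ | – | $0$ | $z$ |

Under every policy, each $c_j$ has stationary mass $\nu_c=\chi(1-p)/3$, and the gate has mass $\nu_g=\chi p/\tau$. If the policy plays "enter" with probability $q$, then $c'_2$ has mass $q\nu'$ and $c'_1$ has mass $\chi q\nu'$, where $\nu'=\chi^2\nu_g/(1-\chi^3)$.

Choose $p$ so that $\nu'=32h\rho$. Since $h\le0.01$ and $\chi\ge0.99$,
$$\nu_g\le\frac{3\nu'}{\tau\chi^2}\le\frac{98h\rho}\tau,\qquad p\le99h\rho\le\frac15,\qquad\nu_c>\frac14.\tag{9}$$
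Set
$$\ell_0=1,\qquad\ell_1=\ell_2=\sqrt{\rho/\nu_c}\le1,\qquad\kappa=\nu_g^{1/\alpha}\le1,\qquad W^\star=(1,1,1+2\kappa),$$
and define the rewards by Lemma 2 with $Q=x^\top W^\star$.

The optimal policy plays action 1 at each $c_j$ and "stay" at the gate. Hence $\Sigma^\star\succeq\mathrm{diag}(\nu_c,\rho,\rho)\succeq\rho I$.

If $\|\Delta\|<1$, all weights are positive, so only the gate can be disturbed. That requires $\Delta_1-\Delta_2\ge2\kappa$, where subscripts denote coordinates. In that case $\|\Delta\|^\alpha\ge\kappa^\alpha=\nu_g$. So Assumption 3 holds.

### D.2 One Rotation of the Error

**Lemma 5.** Let $\Delta=y\mathbf 1_{j-1}$ with $y>0$, and suppose $y>2\kappa$ if $j=2$. For every $\varepsilon\in[0,1]$, the next error is $y^+\mathbf 1_j$, where $\ell_jy^+=\bar\gamma A_j\ell_{j-1}y$ and
$$A_0\ge1,\qquad A_1\ge1,\qquad A_2\ge\frac{1+16h}{1+8h}.$$

*Proof.* The matrix $\Sigma_\pi$ is diagonal and positive definite, so (6) applies. All weights are positive, so action 1 is greedy at every $c_k$. The feature played there is $\ell_k\mathbf 1_k$ times a multiplier with mean $1-\varepsilon/3$ and second moment $1-\varepsilon/2$.

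We have $\zeta(c_k)=\ell_k\Delta_k$ and $\zeta(c'_1)=\Delta_1$, while $\zeta=0$ at $o$, $z$ and $c'_0$. The gate and $c'_2$ are entered only from states with zero feature, so their values of $\zeta$ do not appear in (6). It follows that $\Delta^+$ is a multiple of $\mathbf 1_j$. We compute the multiple in each case.

*Case $j=0$.* Only $c_0$ contributes, and
$$A_0=\frac{1-\varepsilon/3}{1-\varepsilon/2}\ge1.$$

*Case $j=1$.* "Stay" is greedy, so $q=\varepsilon/2$. The state $c'_1$ and the action "enter" contribute only to $\Sigma_\pi$, giving
$$A_1=\frac{\rho(1-\varepsilon/3)}{\rho(1-\varepsilon/2)+\frac\varepsilon2(\chi\nu'+\nu_g/4)}.$$
By (9), $\nu_g/4\le\nu'/\tau$. Hence $\chi\nu'+\nu_g/4\le\nu'\le\rho/3$, and $A_1\ge1$.

*Case $j=2$.* "Enter" is greedy because $y>2\kappa$, so $q=1-\varepsilon/2$. The contributions of $c_2$, $c'_2$ and "stay" give
$$A_2=\frac{\rho(1-\varepsilon/3)+q\nu'/2}{\rho(1-\varepsilon/2)+q\nu'/4+\varepsilon\nu_g/8}=\frac{q(1+16h)+\varepsilon/6}{q(1+8h)+\varepsilon\nu_g/(8\rho)}.$$
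By (9), $\nu_g/(8\rho)\le1/12$. Since $(1+16h)/(1+8h)\le2$, the bound on $A_2$ follows. ∎

### D.3 Divergence

Start from $\Delta=e_0\mathbf 1_0$ with $e_0=5\sqrt\rho\,\kappa$. By (9), this meets the bound in the theorem.

Suppose the error at time $3k$ is $y\mathbf 1_0$ with $y\ge e_0$. By Lemma 5, the next error is a multiple of $\mathbf 1_1$ with coefficient at least
$$\bar\gamma\sqrt{\nu_c/\rho}\;y\ge0.98\cdot\tfrac12\cdot5\kappa>2\kappa.$$
So Lemma 5 applies to the next two steps as well, whatever the three exploration rates are. At time $3k+3$ the error is $y'\mathbf 1_0$, with
$$\frac{y'}y\ge\bar\gamma^3\,\frac{1+16h}{1+8h}\ge\frac{(1-6h)(1+16h)}{1+8h}\ge\frac{1+9h}{1+8h}\ge1+\frac h2.$$
Induction on $k$ completes the proof. ∎

## References

[1] V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 2015.

[2] A. Gopalan and G. Thoppe. Does DQN learn? arXiv:2205.13617.

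[3] P. Mehta and S. Meyn. Optimistic training and convergence of Q-learning: extended version. arXiv:2602.06146.

[4] S. Zhang, H. Li, M. Wang, M. Liu, P.-Y. Chen, S. Lu, S. Liu, K. Murugesan and S. Chaudhury. On the convergence and sample complexity analysis of deep Q-networks with ε-greedy exploration. *NeurIPS*, 2023. arXiv:2310.16173.

[5] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

[6] J. Bhandari, D. Russo and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.

[7] F. Melo, S. Meyn and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. *ICML*, 2008.

[8] S. Zou, T. Xu and Y. Liang. Finite-sample analysis for SARSA with linear function approximation. *NeurIPS*, 2019.

[9] Z. Wu, A. Greenwald and R. Parr. A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning. arXiv:2501.01774.

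[10] D. Lee and H.-D. Lim. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021.

[11] A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. *NeurIPS*, 2011.

[12] G. Weisz, P. Amortila and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

[13] Y. Wang, R. Wang and S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. *NeurIPS*, 2021.

[14] G. Weisz, C. Szepesvári and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.

[15] A. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability*, 2005.

[16] D. Kane, S. Liu, S. Lovett, G. Mahajan, C. Szepesvári and G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. *COLT*, 2023.

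[17] J. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.
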